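# Multichannel detection of signals from an arbitrary set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n\to\infty$ channels in white Gaussian noise of known level. Under the alternative, a known number $k$ of them carry signals from a given set. We make no assumption on this set or on $1\le k\le n$, and we prove three results.

(1) Up to a factor $1+o(1)$ in the noise level, the minimax sum of error probabilities is $2\Phi(-u/2)+o(1)$, where $u$ is given by an extremal problem for one channel. For $k=o(n^{1/2})$, every signal set has a sharp detection threshold.

(2) We describe all possible detection boundaries. Up to a factor $1+o(1)$, a function of $k$ is the critical amplitude of some signal set if and only if it is nonincreasing and decreases no faster than the critical amplitude of a signal of known shape.

(3) Suppose that $k=n^{\delta+o(1)}$, $\delta<1/2$, and that the signals can be detected. Then, after the noise level is divided by an explicit constant depending only on $\delta$, thresholding identifies all active channels. The constant is optimal.

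*Key words:* multichannel signal detection, minimax hypothesis testing, sharp asymptotics, detection boundary, least favorable prior.

*Mathematics Subject Classification:* 62G10, 62C20, 60E15.

## 1 Statement of the problem

### 1.1 Model

We use the model of Ingster and Lepski [11]. The observations are
$$dX_i(z)=\xi_if_i(z)\,dz+\varepsilon\,dW_i(z),\quad z\in(0,1),\quad i=1,\dots,n,$$
where the $W_i$ are independent Wiener processes and $\xi_i\in\{0,1\}$. Under the null hypothesis all $\xi_i$ vanish. Under the alternative $\sum\xi_i=k$, and the $f_i$ are unknown, possibly different, elements of a nonempty set $F\subset L_2(0,1)$. Any of $F,\varepsilon,k$ may depend on $n$, and limits refer to $n\to\infty$.

We divide the observations by $\varepsilon$ and put $\Theta=F/\varepsilon$. Let $P_\theta$ be the law of one channel with signal $\theta$ and unit noise. For a possibly randomized test $\psi$, let $\gamma_{n,k}(\Theta,\psi)$ be its type I error probability plus its maximal type II error probability, and set
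$$\gamma_{n,k}(\Theta)=\inf_\psi\gamma_{n,k}(\Theta,\psi).$$

Passing from $\Theta$ to $t\Theta$ amounts to dividing the noise level by $t$. Since one can always add noise, $\gamma_{n,k}(t\Theta)$ is nonincreasing in $t$. Fix $u>0$, which corresponds to a target error $2\Phi(-u/2)\in(0,1)$, and define the *critical amplitude*
$$t_{n,k}(\Theta)=\inf\{t>0:\ \gamma_{n,k}(t\Theta)\le2\Phi(-u/2)\}\in(0,\infty].$$
We want to find its sharp asymptotics, the corresponding tests, and the ways in which it can depend on $k$.

### 1.2 Earlier results

For a signal of known shape, $\Theta=\{be\}$ with $\|e\|=1$, the problem was solved by Ingster and Suslina [12]; see also [10], [7] and [11, Section 1.2]. Let $\log k/\log n\to\delta$.

(a) If $\delta>1/4$, then $\gamma_{n,k}=2\Phi(-v/2)+o(1)$, where $v^2=k^2(e^{b^2}-1)/n$.

(b) If $\delta\le1/4$, then $\gamma_{n,k}\to1$ when $\limsup b/\sqrt{2\log n}<1-\sqrt\delta$, and $\gamma_{n,k}\to0$ when $\liminf b/\sqrt{2\log n}>1-\sqrt\delta$.

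Hence $t_{n,k}(\{e\})\sim b_{n,k}$ uniformly in $k$, where
$$b_{n,k}=\begin{cases}\sqrt{2\log n}-\sqrt{2\log k},&k<n^{1/4},\\ \sqrt{\log(1+u^2n/k^2)},&k\ge n^{1/4}.\end{cases}\tag{1}$$
For $\delta<1/2$ we have $b_{n,k}\sim\beta(\delta)\sqrt{2\log n}$, with the Ingster–Donoho–Jin boundary
$$\beta(\delta)=1-\sqrt\delta\quad(\delta\le1/4),\qquad\beta(\delta)=\sqrt{1/2-\delta}\quad(1/4\le\delta<1/2).$$

For Sobolev balls, Ingster and Lepski [11] found the rates. Sums of channel statistics attain them for large $k$, and thresholding attains them for small $k$. Gayraud and Ingster [8] obtained sharp constants for Sobolev ellipsoids and small $k$, under a restriction on the growth of $n$. Kotekal and Gao [14] obtained rates for general ellipsoids and all $k$.

For one given sparse mixture, general criteria are available [4], [6], and the limits may be non-Gaussian. For general sets of Gaussian shifts, the critical amplitude is known up to a constant factor. This was proved under regularity conditions by Abdalla, Paouris and Vershynin [1], and for arbitrary compact sets in $R^d$ by Zheng and Wang [18].

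We show that in the multichannel problem neither assumptions on the set nor the loss of a constant factor are needed.

## 2 Arbitrary signal sets

### 2.1 Sharp asymptotics

For $m>0$, consider the following concave problem over statistics $S$ of one channel:
$$w_m(\Theta)=\max_{|S|\le m}\{2\Delta(S)-E_0S^2\},\qquad\Delta(S)=\inf_{\theta\in\Theta}(E_\theta S-E_0S).\tag{2}$$
Without the bound on $S$, this is the dual of the minimal $\chi^2$-distance used in [13]. Put $\ell=\log\log n$ and $k_0=\lceil\exp\sqrt{\log n}\,\rceil$. For $k\ge k_0$, set
$$m=\frac n{k\ell},\qquad u_{n,k}^2(\Theta)=\frac{k^2}n\,w_m(\Theta).\tag{3}$$
For $k<k_0$, set $u_{n,k}=u_{n,k_0}$.

**Theorem 1** *Let $\Theta=\Theta_n$ be any nonempty sets, and let $1\le k=k_n\le n$.*

(1) *For every fixed $c>1$,*
$$2\Phi\big(-u_{n,k}(c\Theta)/2\big)-o(1)\ \le\ \gamma_{n,k}(\Theta)\ \le\ 2\Phi\big(-u_{n,k}(\Theta/c)/2\big)+o(1).$$

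(2) *Let $k\ge k_0$, and let $U=u_{n,k}(\Theta)$ be bounded away from zero. Take the solution $S$ of (2) and set*
$$\zeta_i=\frac{S(X_i)-E_0S}{k\Delta(S)}.$$
*Let $\psi_n$ reject when $\sum\zeta_i>1/2$ or $\sum\zeta_i^2>U^{-2}+\ell^{-1/2}$. Then*
$$\gamma_{n,k}(\Theta,\psi_n)\le2\Phi(-U/2)+o(1).$$

Since the sequences are arbitrary, the remainders in part (1) are uniform in $\Theta$ and $k$. One may therefore let $c\to1$ slowly. The theorem reduces the problem to one channel; it does not assert that (2) is easy to solve for every set.

**Remark 2.1** The minimax setting is essential. Consider a prior that gives mass $1/k$ to a remote signal and the remaining mass to zero. Its Bayes error is close to $e^{-1}$ over a wide range of amplitudes, when $k$ is large. We show that a least favorable prior cannot retain such a Poisson component when the amplitude changes by a fixed factor.

### 2.2 Critical amplitudes and small k

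Set $\tau_{n,k}(\Theta)=\inf\{t>0:\ u_{n,k}(t\Theta)\ge u\}$.

**Theorem 2**

(1) *Uniformly over all $\Theta$ and $1\le k\le n$, one has $t_{n,k}(\Theta)=(1+o(1))\,\tau_{n,k}(\Theta)$.*

(2) *Let $k^2/n\to0$. If $\limsup t_n/\tau_{n,k}(\Theta_n)<1$, then $\gamma_{n,k}(t_n\Theta_n)\to1$. If $\liminf t_n/\tau_{n,k}(\Theta_n)>1$, then $\gamma_{n,k}(t_n\Theta_n)\to0$.*

Thus, for small $k$, the transition always occurs in a window of relative width $o(1)$. The infinitely divisible asymptotics of [10] describe the inside of such a window. By (a), the condition $k^2/n\to0$ cannot be weakened.

## 3 Dependence on the number of signals

### 3.1 All detection boundaries

**Theorem 3**

(1) *For every $\Theta$, the critical amplitudes $a_{n,k}=t_{n,k}(\Theta)$ satisfy*
$$(1-o(1))\,a_{n,k'}\ \le\ a_{n,k}\ \le\ (1+o(1))\,\frac{b_{n,k}}{b_{n,k'}}\,a_{n,k'},\qquad1\le k\le k'\le n,\tag{4}$$
*uniformly in $\Theta,k,k'$.*

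(2) *Conversely, let positive numbers $a_{n,k}$ satisfy (4) uniformly in $k,k'$. Then there are finite sets $\Theta_n$ such that $t_{n,k}(\Theta_n)\sim a_{n,k}$ uniformly in $k$.*

Thus no signal set gains more from additional active channels than a signal of known shape. Apart from monotonicity, this is the only restriction. For $k\gg n^{1/2}$, the ratio $b_{n,k}/b_{n,k'}$ is asymptotic to $k'/k$. For small $k$ we obtain the following description.

**Corollary 1** *A function $a:[0,1/2)\to(0,\infty)$ has the form $a(\delta)=\lim t_{n,[n^\delta]}(\Theta_n)$ for some sets $\Theta_n$ if and only if $a$ is nonincreasing and $a/\beta$ is nondecreasing.*

The two extreme cases are $a=\beta$ and $a=\mathrm{const}$. The Sobolev ellipsoids of [8] correspond to the intermediate curve $a=\sqrt\beta$, up to a constant factor.

### 3.2 Thresholding

**Theorem 4** *Let $\log k/\log n\to\delta\in[0,1/2)$, and assume $\limsup\gamma_{n,k}(\Theta_n)<1$. Let the signals now belong to $t\Theta_n$, where $t$ is fixed.*

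(1) *If $t>1/\beta(\delta)$, there are one-channel events $A_n$ such that the test $\psi_n=\max_i\mathbf 1_{X_i\in A_n}$ satisfies $\max_{1\le k'\le n}\gamma_{n,k'}(t\Theta_n,\psi_n)\to0$.*

(2) *If $t>(1+\sqrt\delta)/\beta(\delta)$, there are events $A_n$ such that $\{i:X_i\in A_n\}=\{i:\xi_i=1\}$ with probability tending to one, uniformly over the alternatives with $k$ signals.*

*Neither constant can be decreased.*

The rate optimality of thresholding for small $k$, found in [11] for Sobolev balls, therefore holds for every signal set.

## 4 Proofs of Theorems 1, 2

We bound from below the derivative of (2) with respect to the amplitude. The optimal statistic has the same mean under all signals in the support of a least favorable prior. This allows us to apply Gaussian inequalities under each signal separately and then to average, although the mixture itself need not satisfy them.

Deriving thresholds from isoperimetry is a classical idea; see [17] for Gaussian decoding errors. Optimality conditions for priors are combined with Gaussian inequalities in [18] as well.

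### 4.1 The extremal problem

The sets $\{|S|\le m\}$ and $\{0\le\psi\le1\}$ are weakly compact in $L_2$ of the null measure, and the likelihood ratio of every signal is square integrable. Also, $w_m(t\Theta)$ is nondecreasing in $t$, as one sees by averaging $S$ over added noise. Therefore the maximum in (2) is attained, and
$$w_m(\Theta)=\inf w_m(\Theta'),\qquad\tau_{n,k}(\Theta)=\sup\tau_{n,k}(\Theta'),\tag{5}$$
where $\Theta'$ runs over the finite subsets of $\Theta$.

In Sections 4.1 and 4.2, $\Theta$ is finite. Projecting on its span, we take $P_\theta=N(\theta,I_d)$. For a prior $\pi$ on $\Theta$, put
$$L(x)=\int e^{(\theta,x)-|\theta|^2/2}\,\pi(d\theta).$$
Both $L$ and $\log L$ are convex. Let
$$\rho_m(z)=\max_{|s|\le m}(2sz-s^2)=\begin{cases}z^2,&|z|\le m,\\2m|z|-m^2,&|z|>m\end{cases}$$
be Huber's function [9].

Let $\pi$ minimize $E_0\rho_m(L-1)$, and let $S$ be $L-1$ truncated to $[-m,m]$. The function $S$ is Lipschitz. Differentiation toward a point mass gives $E_\theta S\ge E_0LS$ on $\Theta$. Averaging over $\pi$ shows that
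$$E_\theta S-E_0S=\Delta:=\Delta(S)=E_0(L-1)S\qquad\text{for }\pi\text{-almost all }\theta.\tag{6}$$
For every statistic $S'$ with $|S'|\le m$,
$$2\Delta(S')-E_0S'^2\le E_0\big(2(L-1)S'-S'^2\big)\le E_0\rho_m(L-1),$$
with equality for $S'=S$. Hence $w:=w_m(\Theta)=\min_\pi E_0\rho_m(L-1)$. Put
$$r=E_0|L-1-S|,\qquad D=E_0|\nabla S|^2.$$
Then
$$w=E_0S^2+2mr,\qquad\Delta=w-mr\in[w/2,w].\tag{7}$$
For $k\ge k_0$ we can write $u_{n,k}^2=n\min_\pi E_0\rho_{1/\ell}(k(L-1)/n)$, so $u_{n,k}$ is nondecreasing in $k$.

Now multiply the signals by $t$, keeping their weights fixed. Then $t\partial_tL=(x,\nabla L)-\operatorname{div}\nabla L$. Gaussian integration by parts and direct differentiation give
$$t\partial_tE_0\rho_m(L-1)=2D,\qquad m\partial_mE_0\rho_m(L-1)=2mr.$$
These derivatives are continuous in $(\pi,t,m)$, and $\pi$ runs over a compact simplex. By Danskin's theorem [5], $w_m(t\Theta)$ is locally Lipschitz, and along a smooth curve its right derivative is
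$$w'=2D\,(\log t)'+2mr\,(\log m)',\tag{8}$$
where $D$ and $r$ correspond to some minimizing prior.

### 4.2 Main estimates

We use the following standard facts [2] about $P=N(\theta,I_d)$ and Lipschitz functions $v$:

- the Poincaré inequality $\operatorname{Var}v\le E|\nabla v|^2$;
- the logarithmic Sobolev inequality $\operatorname{Ent}v^2\le2E|\nabla v|^2$;
- the concentration bound $P(\operatorname{dist}(\cdot,B)>x)\le e^{-x^2/2}$ when $P(B)\ge1/2$.

For $v\ge0$ and $y>0$ we also have
$$P(v>0)\le p\quad\Longrightarrow\quad E|\nabla v|^2\ge\tfrac12\log(1/p)\,Ev^2,\tag{9}$$
$$P(v>0)\le\Phi(-y)\quad\Longrightarrow\quad E|\nabla v|\ge y\,Ev.\tag{10}$$
Relation (9) follows from the logarithmic Sobolev and Jensen inequalities. Relation (10) follows from the co-area formula, Gaussian isoperimetry, and the bound $\Phi'(x)\ge x\Phi(-x)$.

Write $\Psi(x)=x\log x$.

**Lemma 4.1** *For every event $A$ and all $p\ge1$, $\lambda>0$,*
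$$E_0|\nabla L|^2\mathbf 1_A\ge\Psi(E_0L^2\mathbf 1_A),\tag{11}$$
$$E_0L^p\mathbf 1_{|\nabla\log L|\le\lambda}\le e^{p(p-1)\lambda^2/2}.\tag{12}$$

**Proof.** The measure $\mu(d\theta,d\theta')=P_{\theta+\theta'}(A)\,\pi(d\theta)\pi(d\theta')$ has mass at most one, and
$$E_0L^2\mathbf 1_A=\int e^{(\theta,\theta')}d\mu,\qquad E_0|\nabla L|^2\mathbf 1_A=\int\Psi\big(e^{(\theta,\theta')}\big)d\mu.$$
Jensen's inequality gives (11).

For (12), assume that $B=\{|\nabla\log L|\le\lambda\}$ is nonempty. Let $V$ be the supremum of the affine functions tangent to $\log L$ at points of $B$. Then $V$ is $\lambda$-Lipschitz and $V\le\log L$, with equality on $B$. As in Herbst's argument, the logarithmic Sobolev inequality gives
$$\frac d{dq}\Big(\frac1q\log E_0e^{qV}\Big)\le\frac{\lambda^2}2.$$
Integrate from $1$ to $p$ and use $E_0e^V\le1$. □

**Proposition 1** *There is an absolute constant $\delta_1\in(0.45,1/2)$ with the following property. Let $k\in[k_0,n]$ be real, and put*
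$$m=n/(k\ell),\qquad w_0=u^2n/k^2,\qquad b=b_{n,k},\qquad y=\sqrt{2\log k}.$$
*The statements below hold for large $n$, uniformly over $k$, finite sets $\Theta$, minimizing priors, and $u$ in a compact subset of $(0,\infty)$.*

(1) *If $w\le w_0$ and $D\le w_0\log^2n$, then $mr\le160\,\ell D/\log k+n^{-2}$.*

(2) *If $w=w_0$ and $k\ge n^{\delta_1}$, then $D\ge(1-n^{-1/20})\Psi(1+w)$.*

(3) *If $w=w_0$ and $k\le n^{\delta_1}$, then $D\ge(1-o(1))\,b\min(b,y)\,\Delta$.*

**Proof of (1).** We write $\omega$ for any quantity bounded in absolute value by $n^C\exp(-n^{1/3})$, with a constant $C$. Put $\sigma=mk^{-1/4}$ and $s_*=mk^{-1/8}$. Since $w_0/m=u^2\ell/k$ and $\sqrt{w_0}/m=u\ell/\sqrt n$, we have
$$w_0+\sqrt{w_0}\le\sigma,\qquad w_0/\sigma^2\le u^2\ell^2n^{-1/2}.$$

First we bound the lower tail of $L$, by a standard argument for convex functions (compare [16]). Let $\lambda^2=4w_0\log^2n$. By Markov's inequality, the set
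$$B=\{|L-1|\le\sigma/2,\ |\nabla L|\le\lambda\}$$
has $P_0(B)\ge3/4-o(1)$. Convexity gives $L(x)\ge1-\sigma/2-\lambda\operatorname{dist}(x,B)$. Hence
$$P_0(L<1-\sigma)\le\exp\big(-\sigma^2/(8\lambda^2)\big)\le\exp(-n^{1/3}).\tag{13}$$

The same bound holds for $\int P_\theta(L<1-\sigma)\,d\pi=E_0L\mathbf 1_{L<1-\sigma}$. Thus $P_\theta(L<1-\sigma)\le\sigma$ outside a set of signals of $\pi$-measure $\omega$. For the remaining signals $E_\theta S_-\le2\sigma$, because $S\ge-1$. By (6) and (7), $E_\theta S\le w+\sqrt w\le\sigma$. Therefore $E_\theta S_+\le3\sigma$, and
$$P_\theta(S>s_*)\le3k^{-1/8}\le k^{-1/10}.\tag{14}$$

Put
$$D(s)=E_0|\nabla S|^2\mathbf 1_{S>s},\qquad H(s)=E_0\rho_m(L-1)\mathbf 1_{L>1+s}.$$
For $s\in[s_*,m/2]$, apply (9) under each $P_\theta$ satisfying (14) to the function $v=(\sqrt{1+S}-\sqrt{1+s})_+$. Averaging over $\pi$ gives
$$D(s)=4E_0L|\nabla v|^2\ge\tfrac15\log k\;E_0Lv^2-\omega.$$
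On the set $\{L>1+2s\}$ we have $S\ge2s$, and therefore
$$Lv^2\ge\frac{LS^2}{16(1+S)}\ge\frac{\min(m,1)}{64}\,\rho_m(L-1).$$
When $S=m$, the last step uses $\rho_m(L-1)\le2mL$. Consequently,
$$D(s)\ge\frac{\min(m,1)\log k}{320}\,H(2s)-\omega.\tag{15}$$
By (13), $2mr\le H(m)+\omega$. Taking $s=m/2$ in (15) and using $m\ge1/\ell$, we obtain (1).

**Proof of (2).** Put $K=1+\log(1+w)$, and note that
$$w\le\Psi(1+w)\le Kw\le2\Psi(1+w).$$
If $D>w\log^2n$, there is nothing to prove. Otherwise (13) and (15) are available. We claim that, for $s\in[s_*,m/2]$,
$$D-D(s)\ge(1-n^{-1/2})\Psi(1+w)-4KH(s)-\omega.\tag{16}$$

Suppose first that $s_*\ge1$, and put $J=E_0L^2\mathbf 1_{L\le1+s}$. Then
$$1+w-J=E_0\big(\rho_m(L-1)+2L-1\big)\mathbf 1_{L>1+s}\le4H(s).$$
By (11) and the convexity of $\Psi$,
$$D-D(s)\ge\Psi(J)\ge\Psi(1+w)-4KH(s).$$

Suppose next that $s_*<1$. Then $k>(n/\ell)^{8/9}$, and so $w\le n^{-1/2}$. For $S'=\min(S,s)$, relation (13) yields
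$$E_0S'^2\ge w-H(s)-\omega,\qquad|E_0S'|\le H(s)/s+\omega.$$
Since $H(s)\le w\le s^2$, the Poincaré inequality gives
$$D-D(s)\ge\operatorname{Var}_0S'\ge w-2H(s)-\omega.$$
Also $w\ge(1-w)\Psi(1+w)$. This proves (16).

Choose $\delta_1$ so close to $1/2$ that $\delta_1/320>8(1-2\delta_1)$. For $k\ge n^{\delta_1}$, the coefficient of $H(2s)$ in (15) is then at least $8K$. Indeed, if $m\ge1$ we use $K\le(1-2\delta_1)\log n+O(1)$, and if $m<1$ we use $K\le2$ and $m\ge1/\ell$.

Consider the levels $s_j=2^{-j}m$ for $1\le j\le N=[\frac18\log_2k]$. If $H(s_j)\le2H(2s_j)$ for some $j$, then $D(s_j)\ge4KH(s_j)-\omega$, and (16) proves the assertion. Otherwise $H(s_1)\le2^{1-N}w\le4k^{-1/8}w$, so that
$$4KH(s_1)\le32k^{-1/8}\Psi(1+w).$$
The assertion again follows from (16), because $\delta_1/8>1/20$.

**Proof of (3).** Here $m\ge1$ and $w\ge u^2n^{1-2\delta_1}$. Put $M=m+1$, $T=1+S=\min(L,M)$, $g=|\nabla\log L|$, and
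$$dQ=L\,dP_0,\qquad d\nu=L^2\mathbf 1_{L<M}\,dP_0.$$
Then $D=\int g^2d\nu$. By (6), for $\pi$-almost all $\theta$,
$$E_\theta T=E_QT=:\mu,\qquad w/2\le\Delta\le\mu\le2w.$$

Fix $\eta\in(0,1)$, and put $\lambda=(1-\eta)b$ and $B=\{g\le\lambda\}$. We first show that
$$\lambda^2\nu(B)=o(w).\tag{17}$$
If $k\ge n^{1/4}$, then (12) with $p=2$ gives $\nu(B)\le(1+w)^{1-\eta}$.

If $k<n^{1/4}$, put $x=\sqrt{2\log n}$. Then $b=x-y$ and $\log M\le b(x+y)/2$. With $p=x/b\in[1,2]$, inequality (12) gives
$$\log\nu(B)\le(2-p)\log M+\frac{p(p-1)\lambda^2}2\le\frac{(x-2y)(x+y)+(1-\eta)xy}2=\log\frac w{u^2}-\frac{\eta xy}2.$$
In both cases (17) follows, since $\lambda^2\le2\log n$.

Next, $\int_0^MQ(L>z)\,dz=\mu$. Hence there is a level $z\in[Me^{-y},M)$ with $zQ(L>z)\le\mu/y$. For this level,
$$\nu(L\le z)+E_Q(T-z)_+=\mu-zQ(L>z)\ge(1-1/y)\mu.\tag{18}$$
Since $y\ge(\log n)^{1/4}$, for $\pi$-almost all $\theta$ we have
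$$P_\theta(T>z)\le\mu/z\le2u^2\ell\,e^{y-y^2/2}\le\Phi(-(1-\eta)y).$$
Apply (10) to $(T-z)_+$ under each $P_\theta$ and average. This gives
$$\int_{L>z}g\,d\nu\ge(1-\eta)\,y\,E_Q(T-z)_+.$$

Use $g^2\ge\lambda^2-\lambda^2\mathbf 1_B$ on $\{L\le z\}$, and $g^2\ge\lambda g-\lambda^2\mathbf 1_B$ on $\{L>z\}$. Together with (17) and (18), these bounds yield
$$D\ge(1-\eta)^2\,b\min(b,y)\,(1-1/y)\,\mu-o(w).$$
Since $\mu\ge\Delta\ge w/2$ and $\eta$ is arbitrary, the proof is complete. □

### 4.3 Lower bounds for Theorem 1

By passing to subsequences, it suffices to prove that, for each fixed $u>0$,
$$u_{n,k}(c\Theta)<u\quad\Longrightarrow\quad\liminf\gamma_{n,k}(\Theta)\ge2\Phi(-u/2).$$
By (5), we may replace $\Theta$ by a finite subset. Define $m$ and $w_0$ using $\bar k=\max(k,k_0)$.

On $[1,c]$ we have $0\le w_m(t\Theta)\le w_0$. By (8), there are $t\in[1,c]$ and a minimizing prior $\pi$ on $t\Theta$ with $D\le w_0/\log c$. For this prior, Proposition 1(1) gives
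$$\bar kr=\frac{\ell\bar k^2}n\,mr=O\Big(\frac{\ell^2}{\log\bar k}+\frac\ell n\Big)\to0.\tag{19}$$

Choose the $k$ active channels uniformly, and draw their signals independently from $\pi$. Then
$$\gamma_{n,k}(\Theta)\ge\gamma_{n,k}(t\Theta)\ge E_0\min(1,\Lambda),\qquad\Lambda=\binom nk^{-1}\sum_{|I|=k}\prod_{i\in I}L(X_i).$$
The density $\tilde L=(1+S)/(1+E_0S)$ satisfies $E_0|L-\tilde L|\le2r$. Define $\tilde\Lambda$ by replacing $L$ with $\tilde L$ in $\Lambda$. By (19), $E_0|\Lambda-\tilde\Lambda|\le2kr\to0$.

Put $h=k/n$, $Y_i=\tilde L(X_i)-1$ and $v_n^2=nh^2E_0Y_1^2$. Then
$$E_0Y_i=0,\qquad|hY_i|\le3/\ell,\qquad v_n\le(1+o(1))\,uk/\bar k.$$
We compare $\tilde\Lambda$ with $\Lambda^*=\prod_i(1+hY_i)$ by expanding both in the orthogonal products $\prod_{i\in J}Y_i$. For $|J|=j$, the coefficient in $\Lambda^*$ is $h^j$. The coefficient in $\tilde\Lambda$ is
$$\prod_{i=0}^{j-1}\frac{(k-i)_+}{n-i}\in\big[h^j(1-j^2/k),\ h^j\big].$$
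Therefore
$$E_0(\tilde\Lambda-\Lambda^*)^2\le\sum_{j\ge1}\frac{v_n^{2j}j^4}{j!\,k^2}=O(\bar k^{-2}).$$

Along a subsequence with $v_n\to v\le u$, Taylor's formula and the central limit theorem give $\log\Lambda^*\Rightarrow N(-v^2/2,v^2)$. Hence
$$E_0\min(1,\Lambda)\to2\Phi(-v/2)\ge2\Phi(-u/2).\qquad\square$$

### 4.4 Upper bounds for Theorem 1

First let $k\ge k_0$. It suffices to prove part (2), since $U\ge u_{n,k}(\Theta/c)$ and the upper bound is trivial when $U\to0$.

The identity $2\Delta(S)=w+E_0S^2$ gives $\Delta(S)\ge w/2$ and $\Delta(S)^2\ge wE_0S^2$. Thus
$$|\zeta_i|\le\frac4{\ell U^2},\qquad E_0\zeta_i=0,\qquad\sum E_0\zeta_i^2\le U^{-2},$$
while $\sum E\zeta_i\ge1$ under every alternative.

Under any of the hypotheses, put $V=\sum E\zeta_i^2$. Then $\operatorname{Var}\sum\zeta_i^2=O(V/\ell^2)$. By Chebyshev's inequality, the event
$$\sum\zeta_i^2>U^{-2}+\ell^{-1/2}$$
has null probability $O(1/\ell)$. It has probability $1-O(1/\ell)$ under every alternative with $V\ge U^{-2}+2\ell^{-1/2}$.

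Under the null hypothesis and under the remaining alternatives, $\sum\zeta_i$ has independent, uniformly small terms and variance at most $U^{-2}+o(1)$. By the central limit theorem, it deviates from its mean by at least $1/2$ in a prescribed direction with probability at most $\Phi(-U/2)+o(1)$. This proves part (2).

For $k<k_0$ we need an amplification lemma. A related use of reverse hypercontractivity, due to Nagda and Wein, is discussed in [18, Section 1.1].

**Lemma 4.2** *Assume $\liminf u_{n,k_0}(\Theta_n)>0$. Fix $\delta\ge0$ and $t>1+\sqrt\delta$. Then there are $\alpha>0$ and events $A_n$ such that, for large $n$,*
$$P_0(A_n)\le n^{-1-\alpha},\qquad\sup_{\theta\in\Theta_n}P_{t\theta}(A_n^c)\le n^{-\delta-\alpha}.$$

**Proof.** Take $m=n/(k_0\ell)$ and $w=w_m(\Theta_n)$. For a finite subset of $\Theta_n$, the statistic $\varphi=(1+S)/(1+m)$ from Section 4.1 takes values in $[0,1]$. For all $\theta$ in the subset, it satisfies
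$$E_0\varphi\le1/m=n^{-1+o(1)},\qquad E_\theta\varphi\ge w/(4m)\ge n^{-o(1)}.$$
By weak compactness, one statistic $\varphi$ satisfies these bounds on the whole of $\Theta_n$.

Let $\mathcal T\varphi(x)=E\varphi(x/t+\sqrt{1-t^{-2}}\,W)$, where $W$ is a Wiener process. Suppose $p-1=(q-1)/t^2$. For nonnegative functions and norms under $P_0$, Nelson's inequality [15] states that $\|\mathcal T\varphi\|_q\le\|\varphi\|_p$ if $q>1$. Borell's inequality [3] states that $\|\mathcal T\varphi\|_q\ge\|\varphi\|_p$ if $q<1$.

Put $G=\mathcal T\varphi$. The first inequality gives
$$E_0G^{1+t}\le(E_0\varphi)^t\le n^{-t+o(1)}.$$
Apply the second to $\varphi(\theta+\cdot)$, with $q=-s$ and $0<s<t^2-1$. Then $p\in(0,1)$, and
$$E_{t\theta}G^{-s}\le(E_\theta\varphi)^{-s/p}\le n^{o(1)}.$$
Since $(t-1)^2>\delta$, we can choose $s$ and $\kappa<(t-1)/(t+1)$ so that $\kappa s>\delta$. By Markov's inequality, $A_n=\{G>n^{-\kappa}\}$ has the required properties. □

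Now let $k<k_0$. We may assume that $u_{n,k_0}(\Theta/c)$ is bounded away from zero. Apply the lemma to $\Theta/c$, with $t=c$ and $\delta=0$. Both errors of the test $\max_i\mathbf 1_{X_i\in A_n}$ tend to zero. Theorem 1 is proved. □

### 4.5 Proof of Theorem 2

For finite $\Theta$, relation (8) shows that the right derivative of $\log u_{n,k}(t\Theta)$ with respect to $\log t$ is $D/w$. As long as $u_{n,k}(t\Theta)$ stays in a compact subset of $(0,\infty)$, Proposition 1(2),(3) gives $D/w\ge1/2$. Hence, for fixed $v>0$, $c>1$ and large $n$,
$$u_{n,k}(\Theta)\ge v\quad\Longrightarrow\quad u_{n,k}(c\Theta)\ge Rv,\tag{20}$$
with $R=\sqrt c$. If $k^2/n\to0$, the same proposition gives $D/w\to\infty$, and (20) holds with any fixed $R>1$. By (5), it extends to arbitrary sets.

If $t>c^2\tau_{n,k}(\Theta)$, then $u_{n,k}(t\Theta/c)\ge Ru$. Theorem 1 gives
$$\gamma_{n,k}(t\Theta)\le2\Phi(-Ru/2)+o(1).$$
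If $t<\tau_{n,k}(\Theta)/c^2$, then $u_{n,k}(ct\Theta)<u/R$. Theorem 1 gives
$$\gamma_{n,k}(t\Theta)\ge2\Phi\big(-u/(2R)\big)-o(1).$$
Both statements follow, since $c>1$ is arbitrary. □

## 5 Proofs of Theorems 3, 4

We omit the index $n$ in $a_{n,k}$, $b_{n,k}$ and $\tau_{n,k}$.

### 5.1 Necessity in Theorem 3

By Theorem 2 and (5), it suffices to prove (4) for $\tau_k$ and finite $\Theta$. The left inequality holds because $u_{n,k}$ is nondecreasing in $k$.

For the right inequality, assume $\tau_{k'}<\infty$. On $[1,k_0]$, the quantity $\tau_k$ is constant and $b_k\sim\sqrt{2\log n}$. We may therefore assume $k\ge k_0$.

We decrease the number of signals and increase their amplitude at the same time. For $0\le s\le\log(k'/k)$, put $k(s)=k'e^{-s}$, and let $m,w_0,b,y$ correspond to $k(s)$. By (1), $\log b$ has one jump, of size $o(1)$. Away from this jump its derivative in $s$ is
$$\varkappa(s)=\begin{cases}w_0/\Psi(1+w_0),&k(s)>n^{1/4},\\1/(by),&k(s)\le n^{1/4}.\end{cases}$$
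For $k(s)\le n^{\delta_1}$, we have $1/\varkappa(s)\sim b\min(b,y)$ uniformly.

Fix $\eta>0$. Put $\epsilon(s)=2n^{-1/20}$ if $k(s)>n^{\delta_1}$, and $\epsilon(s)=\eta$ otherwise. Define $t(s)$ by
$$t(0)=\tau_{k'},\qquad(\log t)'=(1+\epsilon)\varkappa.$$
The function $U(s)=u_{n,k(s)}(t(s)\Theta)$ is continuous, and $U(0)=u$. By (7) and (8), the right derivative of $U^2$ is
$$\frac{k(s)^2}n\Big(-2w+2mr+2D(\log t)'\Big)=\frac{2k(s)^2}n\Big((1+\epsilon)\varkappa D-\Delta\Big).$$
By Proposition 1(2),(3), for large $n$ this is positive at every point where $U(s)=u$. Hence $U(s)\ge u$ throughout, so $\tau_k$ is at most the final value of $t(s)$.

The integral of $\varkappa$ is $O(\log n)$ over the whole range, and $O(1)$ over the part where $k(s)\le n^{\delta_1}$. Thus
$$\log(\tau_k/\tau_{k'})\le\log(b_k/b_{k'})+o(1)+O(\eta).$$
Since $\eta$ is arbitrary, (4) follows. □

### 5.2 Sufficiency in Theorem 3

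For a signal of known shape, the Bayes test for the uniform choice of active channels is symmetric, and hence minimax. It is also nondecreasing in each coordinate. By (a) and (b), for each $c>1$ there is $\eta>0$ such that, for large $n$ and all $k$,
$$\gamma_{n,k}(\{cb_ke\})+\eta\le2\Phi(-u/2)\le\gamma_{n,k}(\{b_ke/c\})-\eta.\tag{21}$$

Take orthonormal functions $e,e_1,\dots,e_N$ and set
$$\Theta_n=\Big\{a_j^{-1}\big(b_je+\sqrt{2\log N}\,e_i\big):\ 1\le j\le n,\ 1\le i\le N\Big\}.$$
Consider the uniform mixture of the laws with signals $c^{-1}\sqrt{2\log N}\,e_i$, $1\le i\le N$. By (b), applied to one signal in $N$ channels, its total variation distance from $P_0$ tends to zero as $N\to\infty$. Choose $N=N_n\ge\exp(n)$ so large that this distance is at most $n^{-2}$ for $c=1+1/n$, and hence for all larger $c$. Now fix $c>1$.

*Lower bound.* Let $t=a_k/c$. Choose the active channels uniformly, and give each of them a signal with $j=k$ and an independent uniform index $i$. By (21),
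$$\gamma_{n,k}(t\Theta_n)\ge\gamma_{n,k}(\{b_ke/c\})-1/n>2\Phi(-u/2).$$

*Upper bound.* Let $t=c^3a_k$. A signal with $a_j\le ca_k$ has a coordinate of size at least $c^2\sqrt{2\log N}$ along some $e_i$. Compare the maximum of all $nN$ such coordinates with $c\sqrt{2\log N}$. This test has vanishing type I error, and its power tends to one when at least one such signal is present.

If $a_j>ca_k$, the left inequality in (4) implies $j<k$ for large $n$. The right inequality then gives $tb_j/a_j\ge cb_k$. When all signals are of this second kind, we use the minimax test for the known signal $cb_ke$, which applies by monotonicity.

Reject when either test rejects. By (21), the sum of errors is less than $2\Phi(-u/2)$ for large $n$. Thus $a_k/c\le t_{n,k}(\Theta_n)\le c^3a_k$ for all $k$, and we let $c\to1$. □

**Proof of Corollary 1.** Necessity follows from (4). For sufficiency, write $a=A\circ\beta$. On $(0,1]$, the function $A$ is nondecreasing and $A(z)/z$ is nonincreasing, so $A$ is continuous. The numbers $a_k=A(b_k/\sqrt{2\log n})$ satisfy (4), and $a_{[n^\delta]}\to a(\delta)$. Apply Theorem 3(2). □

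### 5.3 Proof of Theorem 4

Choose $u>0$ with $2\Phi(-u/2)>\limsup\gamma_{n,k}(\Theta_n)$. Then $t_{n,k}(\Theta_n)\le1$ for large $n$. Theorems 2 and 3 give
$$\tau_{k_0}(\Theta_n)\le(1+o(1))\,b_{k_0}/b_k\to1/\beta(\delta).$$
Hence Lemma 4.2 applies to $t_0\Theta_n$ for every $t_0>1/\beta(\delta)$. Using it with exponent $0$ proves (1). Using it with exponent $\delta$, and summing the error probabilities over the channels, proves (2).

For optimality, take a known signal of norm $c\beta(\delta)\sqrt{2\log n}$, with $c>1$ close to one. It satisfies the assumption by (a) and (b). By (b), detecting it in a single active channel requires norm at least $(1-o(1))\sqrt{2\log n}$.

The conclusion of (2) requires $nP_0(A_n)\to0$ and $kP_\theta(A_n^c)\to0$. By the Neyman–Pearson lemma, this forces $\|\theta\|\ge(1+\sqrt\delta-o(1))\sqrt{2\log n}$. Letting $c\to1$ shows that both constants are optimal. □
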